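# Sharp uniform approximation of model–equivalence statistics based on the characteristic function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Meintanis and Zhu proposed characteristic-function statistics for the equivalence hypotheses of symmetry, homogeneity and independence, and found their limits under a fixed law. We strengthen their theorem to a Berry–Esseen inequality that holds for every sample size, law, dimension and weight function, with an absolute constant. On and near the model, the error is of order $n^{-1/2}$ if two eigenvalues of a covariance operator are bounded below, and of order $n^{-1/4}$ if one is. Both rates are attained. Earlier $n^{-1/2}$ bounds in Hilbert space involve six eigenvalues. The proof rests on a new dimension-free bound for the probability that a sum of bounded random vectors falls in a ball.

## 1. Introduction

A test that fails to reject a model does not show that the model is adequate. Equivalence testing therefore reverses the burden of proof. Given a distance $d$ from the model and a margin $\Delta>0$, one tests
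$$\mathcal H_0: d\ge\Delta\qquad\text{against}\qquad \mathcal H_1: d<\Delta .$$
See [1] for the parametric theory and [2] for weighted $L_2$ distances.

Chen, Meintanis and Zhu [3] treat symmetry, homogeneity and independence in this way. They use a weighted distance $\Delta_w$ between characteristic functions (CFs) and an estimator $\Delta_{n,w}$ built from $U$-statistics. Their Theorem 3.1 states that, for a fixed law,
$$\sqrt n(\Delta_{n,w}-\Delta_w)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_w^2)\ \text{ if }\Delta_w>0,\qquad \sqrt n\,\Delta_{n,w}\xrightarrow{\mathbb P}0\ \text{ if }\Delta_w=0. \tag{1}$$
When the margin is small, the laws of interest lie between these two cases, and Liu and Gandy [4] report that the normal approximation then breaks down. The natural replacement is a quadratic polynomial in normal variables. We ask how accurate it is, uniformly in the law and the weight.

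Two kinds of answer are known. The first requires many eigenvalues to stay away from zero.

- For balls with centre $a$ in a Hilbert space, the rate $n^{-1/2}$ goes back to Götze [5].
- In the refined bound of [6], the constant involves six eigenvalues and grows like $\|a\|^3$. In our problem $\|a\|^2=n\Delta_w$.
- Senatov [7] showed that six eigenvalues are needed in bounds based on third moments.
- With still more eigenvalues, degenerate $U$-statistics converge at rate $n^{-1}$ [8].

The second kind needs no such condition but is slow. Huang et al. [9] obtain $n^{-1/14}$ for $U$-statistics of degree two, and $n^{-1/12}$ cannot be improved under third moments alone [10]. We also refer to [11] for centred balls in high dimension and to [12] for norms of Hilbert-valued $U$-statistics.

CF statistics are built from bounded random vectors. We show that in this case two eigenvalues give the rate $n^{-1/2}$ and one gives $n^{-1/4}$, without logarithmic factors. On the model, the eigenvalues enter through the same factor as in the Gaussian anti-concentration inequality of [13]. To our knowledge these bounds are new for the norm of a sum of independent bounded vectors as well.

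The proof uses three known devices: Bergström's expansion [14], comparison with a law that has a Gaussian component and the same first three moments, as in Zhilova [15], and a smoothing kernel of Ingham's type [16]. The main step is to control the expansion up to order $\log n$ with constants that do not depend on the spectrum.

Section 2 fixes the notation and Section 3 states the bounds. Section 4 shows that they are attained, and Section 5 concludes. All proofs are in the Appendix. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2. Population measures, test statistics and the approximating law

### 2.1. Population measures

We keep the assumption of [3].

**(A)** The weight $w$ is a probability density with $w(t)=w(-t)$. For independence, $w(t_1,t_2)=w_p(t_1)w_q(t_2)$, with both factors of this kind.

Let $\mathbb H$ be the complex space $L_2(w)$, regarded as a real Hilbert space with $\langle f,f'\rangle=\operatorname{Re}\int f\overline{f'}w$. Put $Z=X$ for symmetry and $Z=(X,Y)$ otherwise, and define $u(Z)\in\mathbb H$ by
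$$u(Z)=\begin{cases}\sin(t^\top X)&\text{(symmetry)},\\ e^{it^\top X}-e^{it^\top Y}&\text{(homogeneity)},\\ \{e^{it_1^\top X}-\varphi_X(t_1)\}\{e^{it_2^\top Y}-\varphi_Y(t_2)\}&\text{(independence)}.\end{cases}$$
In each case the population measure of [3] is $\Delta_w=\|D\|^2$, where $D=\mathbb Eu(Z)$. Note that $\|D\|\le2$ and $\|u(Z)-D\|\le6$.

### 2.2. Test statistics

Let $Z_1,\dots,Z_n$, $n\ge3$, be independent copies of $Z$. For symmetry and homogeneity, the statistic of [3] is
$$\Delta_{n,w}=\frac1{n(n-1)}\sum_{i\ne j}\langle u(Z_i),u(Z_j)\rangle .$$
For independence it is $\Delta_{n,w}=U_1+U_2U_3-2U_4$. Here $U_1,\dots,U_4$ are the averages, over distinct indices, of
$$k_{ij}l_{ij},\qquad k_{ij},\qquad l_{ij},\qquad k_{ij}l_{ij'},$$
where $k_{ij}=C_{w_p}(X_i-X_j)$, $l_{ij}=C_{w_q}(Y_i-Y_j)$, and $C_w$ is the CF of $w$.

### 2.3. The approximating law

Let $\Sigma$ be the covariance operator of $u(Z)$. We exclude the case $\Sigma=0$, in which $u(Z)$ is constant. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, followed by zeros if there are finitely many. Let $e_k$ be corresponding orthonormal eigenvectors, and write $x_k=\langle x,e_k\rangle$. With independent standard normal variables $W_k$, put
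$$Q_n=\sum_k\Big\{\lambda_k(W_k^2-1)+2\sqrt{n\lambda_k}\,D_kW_k\Big\}.$$
The variance in (1) is $\sigma_w^2=4\sum_k\lambda_kD_k^2$. We measure the error of approximation by
$$\varrho_n=\sup_y\big|\mathbb P\{n(\Delta_{n,w}-\Delta_w)\le y\}-\mathbb P(Q_n\le y)\big|.$$
For $x\in\mathbb H$ and $\varepsilon>0$, define
$$s_i(x)^2=\sum_{k\ge i}(\lambda_k^2+\lambda_kx_k^2),\qquad g_\varepsilon(x)=\frac1{s_1(x)}\Big(1+\frac{\lambda_1}{\varepsilon+s_2(x)}\Big)^{1/2},\qquad \Lambda_i=s_i(0). \tag{2}$$

## 3. Accuracy of the approximation

The following theorem covers the three problems at once.

**Theorem 3.1.** *Assume (A), and put $\varepsilon_n=n^{-1/2}+\Delta_w^{1/2}$. For every $n\ge3$, every dimension and every law of $Z$ with $\Sigma\ne0$,*
$$\varrho_n\le C\beta_n,\qquad \beta_n:=\varepsilon_n\,g_{\varepsilon_n}(\sqrt nD).$$

**Corollary 3.2.** *Under the same conditions the following hold.*

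*(i) If $\Delta_w=0$, then*
$$\varrho_n\le C\min\Big\{\frac1{n^{1/4}\Lambda_1^{1/2}},\ \frac1{\sqrt{n\Lambda_1\Lambda_2}}\Big\}.$$

*(ii) More generally, if $\Lambda_1\ge\omega>0$ and $\sigma_w^2\ge\omega^2\Delta_w$, then, whatever the size of $\Delta_w$,*
$$\varrho_n\le C\min\Big\{\frac1{n^{1/4}\omega^{1/2}},\ \frac{\sqrt{\Lambda_1/\Lambda_2}}{\omega\sqrt n}\Big\}.$$

*(iii) If $\sigma_w>0$, then $\varrho_n\le C/(\sigma_w\sqrt n)$.*

**Remark 1.** For a fixed law, $Q_n/\sqrt n$ converges to $\mathcal N(0,\sigma_w^2)$. Parts (iii) and (i) are therefore quantitative forms of the two statements in (1). The law, the weight and the dimension may also vary with $n$. For instance, take a margin of order $1/n$, which (1) does not cover. The rejection probability of any rule $\{\Delta_{n,w}\le c_n\}$ with nonrandom $c_n$ is then given by $Q_n$ up to $O((n\Lambda_1\Lambda_2)^{-1/2})$. This holds throughout the alternative and on the boundary of the null hypothesis.

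**Remark 2.** It is possible that $\sigma_w=0<\Delta_w$, and then $\beta_n$ does not tend to zero. For symmetry and homogeneity, the proof allows $\Delta_w$ in $\varepsilon_n$ to be replaced by $\sum_{k:\lambda_k>0}D_k^2$. In these two problems the bound in (i) thus holds whenever $\sigma_w=0$.

Theorem 3.1 follows from a result for general Hilbert spaces. It allows a perturbation, which absorbs the diagonal terms and the nonlinearity of the independence statistic.

**Theorem 3.3.** *Let $(\xi_j,\tilde\xi_j)$, $j\le n$, be i.i.d. pairs of centred random vectors in separable real Hilbert spaces, with $\|\xi_j\|\le1$ and $\|\tilde\xi_j\|\le1$. Let $\Sigma\ne0$ be the covariance operator of $\xi_1$, let $G\sim\mathcal N(0,\Sigma)$, and define $g_\varepsilon$ by (2). For a vector $a$ put*
$$S=n^{-1/2}\sum_j\xi_j,\qquad \tilde S=n^{-1/2}\sum_j\tilde\xi_j,\qquad \varepsilon=\frac{1+\|a\|}{\sqrt n}.$$
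*If a random variable $T_n$ satisfies $|T_n-\|a+S\|^2|\le A\varepsilon(1+\|S\|+\|\tilde S\|)^4$ for a constant $A\ge0$, then*
$$\sup_y\big|\mathbb P(T_n\le y)-\mathbb P(\|a+G\|^2\le y)\big|\le C(1+A)\,\varepsilon\,g_\varepsilon(a).$$

**Remark 3.** Consider centred vectors in $\mathbb R^d$, $d\ge2$, with identity covariance and norm at most $M$. After rescaling, Theorem 3.3 bounds the error of the normal approximation over all balls by $CM^2/\sqrt{dn}$. For $M$ of order $\sqrt d$ this is of order $\sqrt{d/n}$, whereas the bound of Bentkus [17] for balls is of order $\sqrt{d^3/n}$.

## 4. Examples

Consider the symmetry problem, in any dimension and with any weight satisfying (A). Here $\langle u(x),u(x')\rangle=\{C_w(x-x')-C_w(x+x')\}/2$. By the Riemann–Lebesgue lemma, there are points $x_1,x_2$ such that the Gram matrix of $u(x_1),u(x_2)$ has its eigenvalues in $[1/4,1]$.

**Example 1.** *A symmetric law.* For $0\le\eta\le1/4$, put mass $1/4$ at each of $\pm x_1$, mass $\eta/2$ at each of $\pm x_2$, and the remaining mass at $0$. Then $\lambda_1\asymp1$, $\lambda_2\asymp\eta$ and
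$$\beta_n\asymp n^{-1/2}(n^{-1/2}+\eta)^{-1/2}.$$

**Example 2.** *An asymmetric law.* For $1/n\le\eta\le1/4$, put mass $\eta$ at $-x_1$ and $1-\eta$ at $x_1$. Then $\Delta_w\asymp1$, $\lambda_1\asymp\sigma_w^2\asymp\eta$ and $\beta_n\asymp(n\eta)^{-1/2}$.

**Theorem 4.1.** *In both examples, $\varrho_n\ge c\beta_n$ for all $n\ge C$ and all admissible $\eta$.*

Thus the rate $n^{-1/4}$ occurs for a fixed three-point law, namely Example 1 with $\eta=0$. The dependence on $\Lambda_2$ in Corollary 3.2(i) and on $\sigma_w$ in (iii) cannot be improved either. As in [7, 10], the lower bound in Example 1 comes from the edge of the support of a chi-square law.

## 5. Conclusions

The two limits in (1) are instances of one finite-sample approximation, whose error is controlled by an explicit function of $D$ and $\Sigma$. The bound is sharp as a uniform statement. It is not sharp at every law, since many large eigenvalues can give faster convergence [8]. Like Theorem 3.1 of [3], it concerns the unstudentized statistics. We have not obtained a corresponding result for the studentized statistics near the model.

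## Appendix

We first work in the setting of Theorem 3.3, with $\tau=n^{-1/2}$ and $\xi=\xi_1$.

Let $S'$ be a sum of at most $n$ independent centred vectors of norm at most $2\tau$, and let $\sigma_*^2$ be the largest eigenvalue of its covariance. By [18, Theorem 3.5] and [19, Theorem 1.1], for $r>0$,
$$\mathbb P(\|S'\|\ge r)\le2e^{-r^2/8},\qquad \mathbb P(\|S'\|\ge\mathbb E\|S'\|+r)\le\exp\Big\{-\frac{r^2}{2\sigma_*^2+8\tau\mathbb E\|S'\|+6\tau r}\Big\}. \tag{3}$$
We also use Gaussian concentration. An $L$-Lipschitz function of a standard normal vector deviates from its mean by more than $r$ with probability at most $2e^{-r^2/(2L^2)}$.

**Lemma A.1.** *If $S'$ is any centred vector with covariance at most $\Sigma$, and $B\ge0$ is any random variable, then*
$$\mathbb E[Bg_\varepsilon(a+S')]\le3(\mathbb EB^4)^{1/4}g_\varepsilon(a).$$

*Proof.* Put $Y_i^2=\Lambda_i^{-2}\sum_{k\ge i}\lambda_k(S'_k)^2$, with $Y_i=0$ if $\Lambda_i=0$. Then $\mathbb EY_i^2\le1$. The triangle inequality and $s_i\ge\Lambda_i$ give $s_i(a)\le(1+Y_i)s_i(a+S')$. Hence
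$$g_\varepsilon(a+S')\le(1+Y_1)(1+Y_2)^{1/2}g_\varepsilon(a).$$
Apply Hölder's inequality with exponents $4,2,4$. ∎

### Gaussian computations

Let $\zeta$ be independent of everything else, with density proportional to $\prod_{k\ge1}\operatorname{sinc}^2(r/(4k^2))$, where $\operatorname{sinc}r=(\sin r)/r$. This density is symmetric and positive near zero. It is at most $Ce^{-c\sqrt{|r|}}$, because each factor with $4ek^2\le|r|$ is at most $e^{-2}$. Its CF $\varphi_\zeta$ vanishes outside $[-1,1]$, because $\sum_k(2k^2)^{-1}<1$.

For $\Theta>0$ define the seminorm
$$\|f\|_*=\sup_y\Big|\int e^{-i\theta y}\varphi_\zeta(\theta/\Theta)f(\theta)\,d\theta\Big|.$$
It is at most $\int_{-\Theta}^\Theta|f|$, and multiplying $f$ by a CF does not increase it. If $f$ is the CF of a density bounded by $B$, then $\|f\|_*\le2\pi B$. All moduli below are even in $\theta$, so we estimate them for $\theta>0$.

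In Lemmas A.2 and A.3 the space is finite-dimensional, coordinates refer to an eigenbasis of $\Sigma$, and $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors. For $0\le t\le1$ put
$$K_k=(1-2i\theta t\lambda_k)^{-1},\qquad K=\operatorname{diag}(K_k),\qquad N_k=2\theta^2t\lambda_k|K_k|^2x_k^2,\qquad N=\sum_kN_k .$$
Then
$$\phi(x):=\mathbb Ee^{i\theta\|x+\sqrt tG\|^2}=e^{i\theta\langle Kx,x\rangle}\prod_kK_k^{1/2},\qquad |\phi(x)|=e^{-N/2}\Psi(x),$$
where $\Psi=\prod_k\psi_k\le1$ and $\psi_k=|K_k|^{1/2}e^{-N_k/2}$. Finally, let
$$\ell=2i\theta\langle Kx,\xi\rangle,\qquad \Xi=\mathbb E\big[\ell^3+6i\theta\,\ell\,\langle K\xi,\xi\rangle\big].$$
The coordinates of $\xi$ are uncorrelated, so $\mathbb E|\ell|^2=2N/t$ for $t>0$.

**Lemma A.2.** *Let $1/4\le t\le1$, $\varepsilon>0$, $\Theta\le1/\varepsilon$ and $g=g_\varepsilon(x)$. Then $\theta\Psi\le Cg$ for $\theta\le1/\varepsilon$, and*
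$$\|\phi\|_*\le Cg,\qquad \|\phi\,\Xi/\theta\|_*\le C(1+\|x\|)g .$$

*Proof.* Write $v_k=\lambda_k^2+\lambda_kx_k^2$ and $s_i=s_i(x)$. Each $\psi_k$ decreases in $\theta$, and $e^{2N_k}\ge1+2N_k$ gives $\psi_k\le(1+\theta^2v_k/4)^{-1/4}$. Moreover,
$$\psi_k\le e^{-c\theta^2v_k}\ \text{ if }\theta\lambda_k\le1,\qquad \psi_k\le C(\theta\lambda_k)^{-1/2}e^{-cv_k/\lambda_k^2}\ \text{ if }\theta\lambda_k\ge1 .$$
For $\theta\le1/\varepsilon$ it follows that
$$\Psi\le\begin{cases}e^{-c\theta^2s_1^2},&\theta\le1/\lambda_1,\\ Ce^{-cs_1^2/\lambda_1^2}(\theta\lambda_1)^{-1/2}e^{-c\theta^2s_2^2},&1/\lambda_1\le\theta\le1/\lambda_2,\\ Cg\,\theta^{-1}(1+\theta s_3)^{-1/4},&\theta\ge1/\lambda_2 .\end{cases} \tag{4}$$
For the last line, let $\Psi'=\prod_{k\ge3}\psi_k$ and use $\Psi'(\theta)\le\{\Psi'(1/\lambda_2)\Psi'(\theta)\}^{1/2}$. This gives
$$\Psi\le\frac{C}{\theta\sqrt{\lambda_1\lambda_2}}\,e^{-cs_1^2/\lambda_1^2-cs_2^2/\lambda_2^2}(1+\theta s_3)^{-1/4}.$$
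The exponential is at most $C(\lambda_1/s_1)(\lambda_2/s_2)^{1/2}$, and $\varepsilon\le\lambda_2\le s_2$ in this range.

By (4), $\theta\Psi\le Cg$, and the integral of $\Psi$ over the first two ranges is at most $Cg$.

We next show that
$$\mathbb E\|\phi\,\ell^r\|_*\le Cg,\qquad r=0,1,2. \tag{5}$$
Since $\mathbb E|\phi\ell^r|\le C\Psi$, this follows from (4) if $\lambda_2\le\max(\varepsilon,s_3)$.

Otherwise, integrating the last line of (4) would cost a logarithm, so we subtract the leading term. Put $\alpha_k=x_k^2/(2t\lambda_k)$ for $k=1,2$, and $\alpha=\alpha_1+\alpha_2$. Now $s_i^2\le C(1+\alpha)\lambda_i^2$ for $i=1,2$, so
$$(\lambda_1\lambda_2)^{-1/2}\le C(1+\alpha)g. \tag{6}$$
Let $\phi'$ be the product of the factors of $\phi$ with $k\ge3$. Since $K_k-1=2i\theta t\lambda_kK_k$,
$$\phi=\phi_0e^{z},\qquad \phi_0=e^{-\alpha}K_1^{1/2}K_2^{1/2}\phi',\qquad z=\alpha_1K_1+\alpha_2K_2 .$$
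Let $\ell_0=-\sum_{k\le2}x_k\xi_k/(t\lambda_k)$. It does not depend on $\theta$, and $\mathbb E\ell_0^2\le8\alpha$. The function $K_1^{1/2}K_2^{1/2}$ is the CF of $t\lambda_1W_1^2+t\lambda_2W_2^2$. In polar coordinates, the density of this variable is seen to be at most $(2t\sqrt{\lambda_1\lambda_2})^{-1}$. As $\phi'$ is also a CF,
$$\mathbb E\|\phi_0\ell_0^r\|_*+\mathbb E\int_0^{1/\lambda_2}|\phi_0\ell_0^r|\,d\theta\le\frac{C(1+\alpha)e^{-\alpha}}{\sqrt{\lambda_1\lambda_2}}\le Cg .$$

For $\theta\ge1/\lambda_2$ we have $0\le\operatorname{Re}z\le4\alpha/5$ and $|z|\le2\alpha/(\theta\lambda_2)$. With $N'=\sum_{k\ge3}N_k$, we also have
$$\mathbb E|\ell-\ell_0|^2\le C\{\alpha(\theta\lambda_2)^{-2}+N'\}.$$
Therefore
$$\mathbb E|\phi\ell^r-\phi_0\ell_0^r|\le\frac{C(1+\alpha)^2e^{-\alpha/5}}{\theta\sqrt{\lambda_1\lambda_2}}\Big\{\frac1{\theta\lambda_2}+|\phi'|\big(\sqrt{N'}+N'\big)\Big\}.$$
The last term in the braces is at most
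$$C\min(\sqrt{N'},\Psi')\le C\min\{\theta s_3,(\theta s_3)^{-1/2}\}.$$
The integral of the braces against $d\theta/\theta$ over $[1/\lambda_2,\infty)$ is thus at most $C$. Together with (6) and the bound on the first two ranges, this proves (5).

Finally,
$$\frac{\Xi}{2i\theta}=\mathbb E\big[\ell^2\langle Kx,\xi\rangle+3\ell\langle K\xi,\xi\rangle\big].$$
The two inner products are linear combinations of the CFs $K_k$, with coefficients of total modulus at most $\|x\|$ and $1$ respectively. So the last assertion follows from (5). ∎

### High-order differences

Let $\mu$ be the law of $\tau\xi$, and let $\gamma_t=\mathcal N(0,t\Sigma)$. Let $\mu'$ be the law of a vector equal to $2\tau\xi$ with probability $1/8$ and to $0$ otherwise. Products of measures denote convolutions. Put
$$\nu=\mu'\gamma_{1/(2n)},\qquad \delta=\mu-\nu,\qquad \delta'=\mu'-\gamma_{1/(2n)},\qquad m=\lceil\log n\rceil .$$
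The laws $\mu$ and $\nu$ have the same first three moments. For a signed measure $\pi$, write $\pi\phi(x)=\int\phi(x+h)\,\pi(dh)$.

**Lemma A.3.** *Let $n\ge C$, $\theta\tau\le1$, $0\le t\le1$ and $b:=2\theta\tau\|Kx\|\le1$. For $1\le j\le m$,*
$$|\delta^j\phi(x)|\le\Big\{C(b^2+\theta\tau)\min\Big(1,\frac j{nt}\Big)\Big\}^j\Psi(x). \tag{7}$$
*If $t\ge1/4$, then also*
$$|\delta\phi(x)|+\big|\delta'\phi(x)-\tfrac16\tau^3\phi(x)\Xi\big|\le\frac Cn(b^2+\theta^2\tau^2)\Psi(x). \tag{8}$$

*Proof.* For a standard normal vector $W$, let
$$J(h)=2i\theta\langle Kx,h\rangle+\sum_k(2i\theta K_k)^{1/2}W_kh_k .$$
Then $\phi(x+h)=\phi(x)\mathbb E_We^{J(h)}$. Since $J$ is linear,
$$\delta^j\phi(x)=\phi(x)\,\mathbb E_W\Big(\int e^J\,d\delta\Big)^j. \tag{9}$$
Fubini's theorem applies because $j\theta\tau^2\le m\tau$ is small for large $n$.

Write $V=J(\tau\xi)=V_1+V_2$, where $V_1=\tau\ell$. Put $M_r=\mathbb E_\xi V^r$ and $M_*=\mathbb E_\xi|V|^4e^{2|V|}$. Taylor's formula gives
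$$\int e^Jd\mu=1+\frac{M_2}2+\frac{M_3}6+O(M_*),\qquad \int e^Jd\mu'=1+\frac{M_2}4+\frac{M_3}6+O(M_*).$$
Also $\int e^Jd\gamma_{1/(2n)}=e^{M_2/4}$. By Hölder's inequality, each of $M_2^2$, $M_2M_3$, $M_2^3$ and $M_2^2M_3$ is $O(M_*)$. Hence
$$\Big|\int e^Jd\delta\Big|+\Big|\int e^Jd\delta'-\frac{M_3}6\Big|\le CM_*\exp(\mathbb E_\xi|V|^2/4). \tag{10}$$

Let $\|\cdot\|_r$ be the $L_r$ norm with respect to $W$. We have $|V_1|\le b$ and $\mathbb E|V_1|^4\le b^2\min\{1,2N/(nt)\}$, where the minimum is read as $1$ if $t=0$. Given $\xi$, the real and imaginary parts of $V_2$ are centred normal with variances at most $2\theta\tau^2$. Since $j\theta\tau^2$ is small,
$$\mathbb E_We^{j|V_2|^2}\le2,\qquad \|e^{2|V_2|}\|_{4j}\le C,\qquad \|V_2\|_{32j}^2\le Cj\theta\tau^2 .$$
By Jensen's inequality, the exponential in (10) has $L_{2j}$ norm at most $C$. So (9) and the Cauchy–Schwarz inequality give
$$|\delta^j\phi|\le|\phi|\,(C\|M_*\|_{2j})^j. \tag{11}$$
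Minkowski's inequality gives
$$\|M_*\|_{2j}\le C(\mathbb E|V_1|^4+j^2\theta^2\tau^4).$$
This proves (7) with the minimum replaced by $1$. Taking $j=1$ and noting that $\mathbb E_WM_3=\tau^3\Xi$, we also obtain (8).

For the other half of (7) we must remove the factor $j^2$. Start from
$$M_*\le C\,\mathbb E_\xi\big[(|V_1|^4+|V_2|^8)e^{2|V_2|}\big]+CF(W)^4,\qquad F(W)=(\mathbb E_\xi|V_2|^4)^{1/4}.$$
The function $F$ is a seminorm. If $W$ is a unit vector, then
$$|V_2|^2\le2\theta\tau^2,\qquad \mathbb E_\xi|V_2|^2\le2\theta\tau^2\max_k\lambda_k|K_k|\le\tau^2/t .$$
So $F$ has Lipschitz constant at most $(2\theta\tau^4/t)^{1/4}$. Also $\mathbb EF^4\le C\theta^2\tau^4$. Gaussian concentration now yields
$$\|M_*\|_{2j}\le C\Big(\frac{b^2N}{nt}+j^4\theta^4\tau^8+\theta^2\tau^4+\frac{j^2\theta\tau^4}t\Big)\le\frac{C(b^2+\theta\tau)(1+N)}{nt},$$
where we used $j^4\le Cn$. Insert this in (11) and use $(1+N)^je^{-N/2}\le(Cj)^j$. ∎

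### The smoothed comparison

**Lemma A.4.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $1+\|a\|\le R\le\rho$, $\varepsilon=\tau R$ and $\Theta=c_0/(\tau\rho)$. For $y\le2\rho^2$,*
$$\big|\mathbb P(\|a+S\|^2+\zeta/\Theta\le y)-\mathbb P(\|a+G\|^2+\zeta/\Theta\le y)\big|\le C\varepsilon g_\varepsilon(a).$$
*Moreover, $\|a+G\|^2+\zeta/\Theta$ has a density bounded by $Cg_\varepsilon(a)$.*

*Proof.* Project onto the span of $e_1,\dots,e_d$ and the component of $a$ in $\ker\Sigma$, and let $d\to\infty$. This reduces the lemma to finite dimension. The density bound is then Lemma A.2 with $t=1$. Since $s_1(a)\le R$, we have $\varepsilon g_\varepsilon(a)\ge\tau$. We may therefore assume that $n$ is large and discard errors of order $1/n$.

Expand $\mu^n=(\nu+\delta)^n$, and group the terms with at least $m$ factors $\delta$ by the position $k$ of the $m$-th one. Telescoping $\nu^n-\gamma_1$ as well, we get
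$$\mu^n-\gamma_1=\sum_{k=1}^n\delta'(\mu')^{k-1}\gamma_{1-k/(2n)}+\sum_{j=1}^{m-1}\binom nj\delta^j\nu^{n-j}+\sum_{k=m}^n\binom{k-1}{m-1}\delta^m\nu^{k-m}\mu^{n-k}. \tag{12}$$
Apart from its coefficient, each term is the convolution of three measures: $\delta'$ or a power of $\delta$, some $\gamma_t$, and the law of a sum $S'$ as in (3) with covariance at most $\Sigma$. In the first two sums $t\ge1/4$. In the third, $t=(k-m)/(2n)$. The total variations of all terms add up to at most $(2n)^{m+1}\le e^{C\log^2n}$.

We must integrate $f(a+\cdot)$ against (12), where $f(x)=\mathbb P(\|x\|^2+\zeta/\Theta\le y)$. Write $x=a+S'$.

*Step 1: distant points when $t$ is small.* In the terms of the third sum with $k\le n^{3/4}$, consider the part where $\|x\|>3\rho$. The measure $|\delta^m\gamma_t|$ is dominated by $2^m$ times a mixture of laws. Under each of these, $h$ is a vector of norm at most $2m\tau$ plus a Gaussian vector with covariance at most $n^{-1/4}\Sigma$. So $\|h\|>1$ has probability at most $Ce^{-cn^{1/4}}$. If $\|h\|\le1$, then $\|x+h\|^2-y\ge2\rho^2$, and
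$$f(x+h)\le\mathbb P(|\zeta|\ge2c_0\sqrt n)\le C\exp(-c\,c_0^{1/2}n^{1/4}).$$
These parts contribute $O(1/n)$ in total, and we remove them.

Every remaining term has total mass zero. By Fourier inversion, its contribution is at most $\|\hat\pi/\theta\|_*$. Here $\hat\pi(\theta)$ is its coefficient times the expectation of $\delta'\phi(x)$ or $\delta^j\phi(x)$ over the retained values of $x$. Only $\theta\le\Theta$ matters, and there $\varepsilon\theta\le\tau\rho\theta\le c_0$.

*Step 2: control of $b$.* In the terms treated in Step 1 we now have $b\le6\tau\rho\theta$. In all other terms $t\ge n^{-1/4}/4$. For these, apply the second inequality in (3) to $|K|S'$, where $|K|=\operatorname{diag}(|K_k|)$. We have $\mathbb E\|KS'\|\le1$ and $\sigma_*^2\le\max_k\lambda_k|K_k|^2\le1/(4\theta t)$. For a large absolute constant $C_1\ge2$, the event
$$\mathcal E_\theta=\{\|KS'\|>C_1(\theta\tau)^{-1/2}\}$$
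therefore has probability at most $e^{-n^{1/4}}$. It is empty if $\theta\le\tau$, because $\|S'\|\le2\sqrt n$. Thus $\mathbb P(\mathcal E_\theta)\le n\theta\tau e^{-n^{1/4}}$ for all $\theta\le\Theta$.

On $\mathcal E_\theta$ use the trivial bounds $|\delta^j\phi|\le2^j$ and $|\delta'\phi|\le2$, together with $\tau^3|\phi\Xi|\le C\theta\tau^3(1+\|x\|)\le C$ in the first sum. After integration against $d\theta/\theta$, these events contribute $O(1/n)$ in total.

Off $\mathcal E_\theta$ we have $b^2\le C\varepsilon\theta$. So Lemma A.3 applies to everything that is left, provided $c_0$ is small.

*Step 3: the third sum.* We have
$$\binom{k-1}{m-1}\min\Big(1,\frac{2m}{k-m}\Big)^m\le C^m,$$
as one sees separately for $k<2m$ and $k\ge2m$. By (7), the third sum contributes at most
$$2\int_0^\Theta n(C\tau\rho\theta)^m\frac{d\theta}\theta\le2n(Cc_0)^m\le\frac2n,$$
if $c_0$ is small enough.

*Step 4: the first two sums.* From each term of the first sum, split off $\tau^3\mathbb E[\phi(x)\Xi]/6$. By Lemmas A.1 and A.2, these $n$ pieces contribute at most
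$$C\tau\max\mathbb E[(1+\|x\|)g_\varepsilon(x)]\le C\varepsilon g_\varepsilon(a),$$
where the maximum is over the terms.

Apply (8) to the rest of the first sum and to the term $j=1$ of the second, using $b\le2\varepsilon\theta(1+\|S'\|)$. For $j\ge2$ apply (7) with $\binom nj\le(en/j)^j$. The moduli of the corresponding transforms add up to at most
$$\Big\{C(\varepsilon\theta)^2+\sum_{j\ge2}(C\varepsilon\theta)^j\Big\}\max\mathbb E\big[(1+\|S'\|)^2\Psi(x)\big]\le C\varepsilon^2\theta\,g_\varepsilon(a),$$
again by Lemmas A.1 and A.2. Integrating against $d\theta/\theta$ up to $\Theta\le1/\varepsilon$ gives $C\varepsilon g_\varepsilon(a)$. ∎

**Lemma A.5.** *If $r\ge\tau(1+\|a\|+\sqrt{|y|})$, then*
$$\mathbb P\big(\big|\|a+S\|^2-y\big|\le r\big)\le Cr\,g_r(a).$$
*The same holds with $G$ in place of $S$.*

*Proof.* Apply Lemma A.4 with $R=\rho=r/\tau$, so that $y+r\le2\rho^2$. It shows that $\|a+S\|^2+\zeta/\Theta$ lies in $[y-r,y+r]$ with probability at most $Crg_r(a)$. This probability is at least $\mathbb P(0<\zeta<c_0)$ times the one to be bounded. The argument for $G$ is identical. ∎

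### Proofs of the main results

**Proof of Theorem 3.3.** Since $\varepsilon g_\varepsilon(a)\ge\tau$, we may assume $n\ge2$. Fix $y$, and apply Lemma A.4 with $R=1+\|a\|$ and $\rho=R+\sqrt{|y|}$. It remains to remove the smoothing.

Let $L=1+\|S\|+\|\tilde S\|$ and $d=|\|a+S\|^2-y|$. Then $\sqrt{|y|}\le RL+\sqrt d$. Suppose that exactly one of the events $\{T_n\le y\}$ and $\{\|a+S\|^2+\zeta/\Theta\le y\}$ occurs. Then
$$d\le A\varepsilon L^4+C|\zeta|(\varepsilon L+\tau\sqrt d),$$
and hence
$$d+\tau\sqrt{|y|}\le C(1+A)\varepsilon L^4(1+|\zeta|)^2 .$$

Split the sample into two nearly equal halves, so that $S=S^{(1)}+S^{(2)}$ and likewise for $\tilde S$. Put $L_i=1+\|S^{(i)}\|+\|\tilde S^{(i)}\|$. Since $L\le2\max(L_1,L_2)$, for $i=1$ or $i=2$ we have
$$d\le r_i\quad\text{and}\quad\tau\big(1+\|a+S^{(i)}\|+\sqrt{|y|}\big)\le r_i, \tag{13}$$
where $r_i=C(1+A)\varepsilon L_i^4(1+|\zeta|)^2\ge\varepsilon$.

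Condition on $\zeta$ and the $i$-th half, and apply Lemma A.5 to the other half. Normalizing that half multiplies the centre $a+S^{(i)}$ by a factor in $[1,2]$, which does not increase $g$. So (13) has conditional probability at most $Cr_ig_\varepsilon(a+S^{(i)})$. By Lemma A.1 and (3), its probability is at most $C(1+A)\varepsilon g_\varepsilon(a)$.

The same argument, with $G$ written as a sum of two independent halves, removes the smoothing from $\|a+G\|^2$. ∎

**Proof of Theorem 3.1.** Put $\xi_j=u(Z_j)-D$, $S=\tau\sum_j\xi_j$ and $a=\sqrt nD$. Then $Q_n$ has the law of $\|a+G\|^2-\|a\|^2-\operatorname{tr}\Sigma$. After dividing $\xi_j$ and $a$ by $6$, Theorem 3.3 gives the result once we show that
$$\big|n\Delta_{n,w}+\operatorname{tr}\Sigma-\|a+S\|^2\big|\le C\varepsilon_nL^4,\qquad L=1+\|S\|+\|\tilde S\|, \tag{14}$$
for suitable centred $\tilde\xi_j$ bounded by an absolute constant.

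For symmetry and homogeneity,
$$n\Delta_{n,w}=\|a+S\|^2-\frac1{n-1}\Big(\sum_j\|\xi_j\|^2-\|S\|^2\Big). \tag{15}$$
With $\tilde\xi_j=\|\xi_j\|^2-\operatorname{tr}\Sigma$, the left side of (14) is at most $C\tau L^2$. This bound does not involve $a$. Moreover, $\|a+S\|^2-\|a\|^2$ is unchanged if we remove the component of $a$ in $\ker\Sigma$. This justifies Remark 2.

For independence, put
$$A_j=e^{it_1^\top X_j}-\varphi_X,\qquad B_j=e^{it_2^\top Y_j}-\varphi_Y,\qquad \tilde\xi_j=(A_j,B_j)\in L_2(w_p)\oplus L_2(w_q),$$
and write $\tilde S=(S_A,S_B)$. Let $D_n$ be the joint empirical CF minus the product of the marginal ones. Then $\sqrt nD_n=a+S-\tau S_A\otimes S_B$, so
$$\big|n\|D_n\|^2-\|a+S\|^2\big|\le C\varepsilon_nL^4,\qquad \|D_n\|^2\le2\|D_n\|\le C\varepsilon_nL^2. \tag{16}$$

Let $\bar U_i$ be the version of $U_i$ with unrestricted indices, so that $\|D_n\|^2=\bar U_1+\bar U_2\bar U_3-2\bar U_4$. Counting repeated indices, with $k_{ii}=l_{ii}=1$, gives
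$$n(\bar U_i-U_i)=1-\bar U_i+O(1/n)\quad(i\le3),$$
$$n(\bar U_4-U_4)=\bar U_1+\bar U_2+\bar U_3-3\bar U_4+O(1/n),$$
with absolute constants. Consequently
$$n(\|D_n\|^2-\Delta_{n,w})=(1-\bar U_2)(1-\bar U_3)-3\|D_n\|^2+O(1/n). \tag{17}$$
Here $\bar U_2$ and $\bar U_3$ are the squared norms of the marginal empirical CFs. They are within $2\tau L$ of $\|\varphi_X\|^2$ and $\|\varphi_Y\|^2$ respectively.

Finally, $\|A_1\|^2=1+\|\varphi_X\|^2-2\int e^{it_1^\top X_1}\overline{\varphi_X}\,w_p$, and similarly for $B_1$. Hence
$$\operatorname{tr}\Sigma=\mathbb E\big[\|A_1\|^2\|B_1\|^2\big]-\Delta_w=(1-\|\varphi_X\|^2)(1-\|\varphi_Y\|^2)+4\langle D,\varphi_X\otimes\varphi_Y\rangle-\Delta_w .$$
The last two terms are $O(\Delta_w^{1/2})$. With (16) and (17), this proves (14). ∎

**Proof of Corollary 3.2.** Write $s_1=s_1(\sqrt nD)$, so that $s_1^2=\Lambda_1^2+n\sigma_w^2/4$. Under the conditions of (ii), $\varepsilon_n/s_1\le C/(\omega\sqrt n)$. By (2),
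$$\beta_n\le\frac{\varepsilon_n+\sqrt{\varepsilon_n\lambda_1}}{s_1}\qquad\text{and}\qquad\beta_n\le\frac{\varepsilon_n}{s_1}\Big(\frac{2\Lambda_1}{\Lambda_2}\Big)^{1/2}.$$
Since $\lambda_1\le s_1$ and $\varrho_n\le1$, part (ii) follows. Part (i) is the case $\omega=\Lambda_1$. Part (iii) follows from the first inequality, because $\varepsilon_n$ and $\lambda_1$ are bounded. ∎

**Proof of Theorem 4.1.** In Example 1 we have $D=0$, so $Q_n\ge-\operatorname{tr}\Sigma$. By (15),
$$(n-1)\Delta_{n,w}=\|S\|^2-H_n,\qquad H_n=n^{-1}\sum_j\|u(X_j)\|^2 .$$
Let $n_i$ be the number of observations at $\pm x_i$. Then $H_n$ is a function of $(n_1,n_2)$. The variable $\|u(X)\|^2$ lies in $[0,1]$ and has mean $\operatorname{tr}\Sigma$ and variance at least $c$. By the classical Berry–Esseen theorem and Markov's inequality, the event
$$\{H_n\ge\operatorname{tr}\Sigma+3\tau,\ \ n_2\le Cn\eta\}$$
has probability at least $c$ for $n\ge C$.

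Given the counts, $S=\tau\{R_1u(x_1)+R_2u(x_2)\}$, where $R_1,R_2$ are independent sums of $n_1$ and $n_2$ random signs. On the event above, the conditional probability that $\max_i|R_i|\le n^{1/4}$ is at least
$$c\,n^{-1/4}\min(1,n^{-1/4}\eta^{-1/2})\ge c\beta_n .$$
When this happens, $\|S\|^2\le2\tau$, and so $n\Delta_{n,w}<-\operatorname{tr}\Sigma$. Hence $\varrho_n\ge c\beta_n$.

In Example 2 the statistic is a function of a binomial variable with parameters $n$ and $\eta$. By Chebyshev's inequality, it has an atom of mass at least $c(n\eta)^{-1/2}$. The law of $Q_n$ is continuous, so $\varrho_n$ is at least half of that mass. ∎
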